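# Best Response in Multilevel Demand-Side Management: One Quantifier per Intermediary

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the trilevel model of Aussel, Brotcorne, Lepaul and von Niederhäusern, an aggregator and its end users can be replaced by one convex follower. We ask whether further levels can be eliminated when energy is resold before it reaches the aggregator. We consider a supplier followed by a chain of $k$ intermediaries. The last one is an aggregator whose end users have quadratic inconvenience costs. The others only post time-of-use prices and keep their margin. The numbers of time slots and end users are part of the input.

When prices are multiples of a given tick, the decision version of the supplier's optimistic best response problem is $\Sigma_k^p$-complete for every fixed $k\ge1$. It is PSPACE-complete when $k$ is part of the input. The hardness results also hold for real prices, and they need only linear production costs and a constant competitor's price. Thus, unless the polynomial hierarchy collapses, the $k+2$ levels of this market cannot be reduced in polynomial time to a linear program with $k$ levels.

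*Keywords:* OR in energy, Demand-side management, Multilevel programming, Pricing, Polynomial hierarchy

*2020 MSC:* 90C60, 91A65, 68Q17, 90C90

## 1. Introduction

Demand-side management (DSM) uses prices and rewards to move consumption towards the hours in which electricity is cheap to produce. The supplier who benefits from this shift often has no contract with the consumers who carry it out. Its price signal passes through retailers and aggregators, each of which reshapes it to its own advantage. Every such actor adds a level to the supplier's problem.

Gkatzikis et al. (2013) studied a market with three levels. Aussel et al. (2020) proposed a trilevel model in which a supplier sets prices, aggregators offer rewards and end users shift their loads. They solved the end users' problems explicitly and obtained a bilevel problem, then a mathematical program with complementarity constraints (MPCC). Their intermediaries can also resell energy to one another. These exchanges are simultaneous in their model, but they motivate their semi-optimistic solution by the order in which a reseller and its client decide. If the reseller moves first, a further level appears.

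One may hope to eliminate this level too. A reseller has no technology or preference of its own, and payments along the chain are pure transfers. Moreover, its optimal profit is a convex function of its purchase prices, being a maximum of affine functions. Seen from above, a chain of any length thus resembles one convex consumer. With a single product, successive markups have been studied since Spengler (1950). Hinnosaar (2019) characterizes equilibrium prices on networks of firms, and Jiang et al. (2020) compute equilibria of series-parallel supply chains in linear time.

On the complexity side, Jeroslow (1985) proved that linear programs with $k+1$ levels are $\Sigma_k^p$-hard, and Sugishita & Carvalho (2026) proved the matching upper bound. Aussel et al. (2026) use these results to decide which multi-follower games can be rewritten as bilevel problems. Jeroslow's reduction, however, designs the players' objectives and the constraints that link their variables. A pricing chain offers no such freedom.

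For pricing, the hardness results known to us concern a single price setter. Bilevel pricing is NP-hard (Labbé et al., 1998), and it is APX-hard for the quadratically regularized customers of Jacquet et al. (2024). It becomes $\Sigma_2^p$-complete for various followers who solve an NP-hard combinatorial problem (Böhnlein et al., 2023; Grüne et al., 2025).

In this paper, we show that resale alone reaches every level of the polynomial hierarchy, although all end users solve strictly convex problems. With $k$ intermediaries and an unrestricted number of time slots, the best response problem is $\Sigma_k^p$-hard, and it is $\Sigma_k^p$-complete for prices on a grid. The grid problem is therefore exactly as hard as general linear programming with one level fewer.

The proof borrows three ideas. We follow the least payment that induces a given behavior, as in Grossman & Hart (1983). As in the reduction of Grüne et al. (2025), which builds on Böhnlein et al. (2023), we store truth values in small price differences, and we hide a satisfiability problem in a follower's outside option. The new ingredient is a ladder of loads on which each markup evaluates one more quantifier.

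Section 2 defines the market and states the main theorem. Section 3 proves the upper bounds. Section 4 builds a market from a quantified formula, and Section 5 analyzes it level by level.

## 2. Problem formulation

The set of time slots is $H$. Besides the end users, there are $k+1$ actors:

- actor $0$ is the aggregator;
- actors $1,\dots,k-1$ are resellers;
- actor $k$ is the supplier.

A competitor offers everyone the constant price $\bar p$, which serves as a price cap as in Subsection 5.1 of Aussel et al. (2020). Actor $t\ge1$ serves the whole demand of actor $t-1$ at the prices $\bar p-\delta^{t-1}_h$. It chooses the *discount* $\delta^{t-1}$ in a set $\Delta$. With *real prices*, $\Delta=[0,\bar p]^H$. With *grid prices*, $\Delta$ consists of the points of this box whose coordinates are multiples of a given tick. All data are rational and written in binary. We write $\mathbf 1_S$ for the indicator vector of $S\subseteq H$.

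### 2.1. End users

End user $i$ has a base demand $d_i^0\ge0$ of total $W_i>0$ and inconvenience coefficients $v_{ih}>0$. Let $X_i=\{d\ge0:\sum_hd_h=W_i\}$. Given rewards $r_i\ge0$, the user solves

$$(P_i)\qquad \max_{d\in X_i}\ r_i\cdot d-\sum_{h}v_{ih}(d_h-d^0_{ih})^2 .$$

### 2.2. Aggregator

The aggregator chooses real rewards $r_i\ge0$ to minimize its energy bill plus the rewards paid. Total demand is fixed, so it equivalently maximizes $\sum_i(\delta^0-r_i)\cdot d_i$, where $d_i$ solves $(P_i)$. By Lemma 1 below, the resulting total load $d(\delta^0)$ is unique and continuous in $\delta^0$.

### 2.3. Resellers

Actor $t\ge1$ earns $(\delta^t-\delta^{t-1})\cdot d(\delta^0)$. We call the feasible points of its problem *$t$-plays*.

- A $1$-play is any $\delta^0\in\Delta$.
- A $(t+1)$-play is a pair $(\delta^t,\omega)$, where $\delta^t\in\Delta$ and $\omega=(\delta^{t-1},\dots,\delta^0)$ maximizes the profit of actor $t$ among all $t$-plays.

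By induction, the sets of plays are nonempty and compact.

### 2.4. Electricity supplier

The supplier has unit production costs $c_h\in[0,\bar p]$. With $\delta^k_h=\bar p-c_h$, its optimistic problem is

$$(P^k)\qquad \Pi^*=\max\big\{(\delta^k-\delta^{k-1})\cdot d(\delta^0):\ (\delta^{k-1},\dots,\delta^0)\text{ is a }k\text{-play}\big\}.$$

The decision version asks whether $\Pi^*$ is at least a given rational number. With real prices, $(P^1)$ is the revisited optimistic problem of Aussel et al. (2020) in the competitive case, with linear costs, one aggregator and no local agent.

**Theorem 1.** *Consider the decision version of $(P^k)$, with the time slots and end users part of the input.*

1. *With grid prices, it is $\Sigma_k^p$-complete for every fixed $k\ge1$, and PSPACE-complete when $k$ is given in unary in the input.*
2. *With real prices, it is $\Sigma_k^p$-hard and PSPACE-hard, respectively.*
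3. *For fixed $k$, hardness holds even if all numerators and denominators in the data are polynomially bounded.*

**Corollary 1.** *Fix $k\ge1$ and either kind of prices. Unless the polynomial hierarchy collapses, the decision version of $(P^k)$ has no polynomial-time many-one reduction to that of optimistic linear programming with $k$ levels. For $k\ge2$, the same holds for mixed-integer linear programs, and for MPCCs with a quadratic objective and linear complementarity constraints.*

*Proof.* The first target problem is in $\Sigma_{k-1}^p$ (Sugishita & Carvalho, 2026, Theorem 1). The other two are in NP. For the MPCC, guess the active side of each complementarity constraint and use that quadratic programming is in NP (Vavasis, 1990). □

## 3. From $k+2$ levels to $k+1$ levels

The following lemma restates Proposition 1 of Aussel et al. (2020). We write $\hat d=d-d_i^0$ for the shift of user $i$.

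**Lemma 1.** *Under the discount $\delta$, the load of user $i$ is the unique maximizer of $\delta\cdot d-R_i(d)$ over $X_i$, where*

$$R_i(d)=\sum_h2v_{ih}\hat d_h^{\,2}+\sum_hd^0_{ih}\big(2v_{ih}\hat d_h+\hat\lambda\big),\qquad \hat\lambda=\max_h(-2v_{ih}\hat d_h).\tag{1}$$

*Proof.* By the KKT conditions, $r$ induces $d$ if and only if, for some $\lambda$, we have $r_h\le2v_{ih}\hat d_h+\lambda$ with equality where $d_h>0$. The payment is then $\sum_h2v_{ih}\hat d_hd_h+\lambda W_i$. The least $\lambda$ compatible with $r\ge0$ is $\hat\lambda$, which gives (1). The function $R_i$ is strictly convex. □

**Proposition 1.** *With grid prices, the decision version of $(P^k)$ is in $\Sigma_k^p$ for fixed $k$, and in PSPACE for unary $k$.*

*Proof.* Grid points have polynomial size, and $d(\delta)$ is computable in polynomial time by convex quadratic programming. A pair $(\delta^t,\omega)$ is a $(t+1)$-play if and only if $\omega$ is a $t$-play and every sequence that earns more for actor $t$ fails to be one. By induction, recognizing $t$-plays is in $\Pi_{t-1}^p$. Guessing a $k$-play gives the first assertion. The same recursion has depth $k$ and uses polynomial space at each depth, which gives the second. □

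The next proposition shows why Theorem 1 lets the number of slots grow.

**Proposition 2.** *With real prices and with $k$ and $|H|$ fixed, the decision version of $(P^k)$ is solvable in polynomial time.*

*Proof.* Each user's problem in Lemma 1 is a quadratic program of bounded dimension with a unique optimal load. Enumerating active sets shows that this load is affine in $\delta$ on each of a bounded number of polyhedra. The hyperplanes defining these polyhedra, over all users, form an arrangement with polynomially many faces, and $d(\cdot)$ is affine on each face. The recursion above then expresses the question as a real first-order sentence of polynomial length and degree two, with a bounded number of variables. Such sentences are decidable in polynomial time (Renegar, 1992). □

## 4. From a quantified formula to a market

We first describe the idea. The load in a special slot $g$ moves along a ladder, and rung $s$ lies $\mu_s$ units above rung $s-1$. Stepping down releases a block of users from $g$, and each of them must choose between two slots that represent truth values. Users released higher up are so heavy that very small discounts keep their choices fixed.

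Let $C_t(s)$ be the rescaled cost to actor $t$ of inducing rung $s$. To keep actor $t$ on this rung, its seller must compensate it for the best way of stepping down. This gives

$$C_{t+1}(s)\approx\frac{C_t(s)-\min C_t(s-1)}{\mu_s},$$

where the minimum is over the truth values of the released block. Each level thus contributes a minimum and a change of sign. The work lies in ruling out all other behavior.

### 4.1. The formula

Let $\varphi$ be a formula in conjunctive normal form, with variables divided into blocks $Z_1,\dots,Z_k$. Deciding

$$\exists z_k\,\neg\exists z_{k-1}\,\neg\cdots\neg\exists z_1\ \varphi(z)\tag{2}$$

is $\Sigma_k^p$-complete for fixed $k$, and PSPACE-complete in general (Stockmeyer, 1976; Wrathall, 1976). Write $Z_{\ge s}=Z_s\cup\dots\cup Z_k$.

Add a new variable to $Z_1$, insert it in every clause, and add its negation as a unit clause. This preserves the truth value of (2). Every assignment of $Z_{\ge2}$ now has an extension that violates at most one clause. After padding, every block has $n\ge8$ variables and there are at most $N=kn$ clauses.

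Give each clause $c$ the weight $\nu_c=1$. For each variable $j$, add the clause $\{j,\neg j\}$ with weight $2$. The total weight is $M\le3N$.

Let $f_1(z)=-1$ if $z$ satisfies $\varphi$, and $f_1(z)=0$ otherwise. For an assignment $z$ of $Z_{\ge t+1}$, put

$$f_{t+1}(z)=-\min_{z_t}f_t(z_t,z).$$

The values of $f_t$ lie in $\{-1,0\}$ for odd $t$ and in $\{0,1\}$ for even $t$. The function $f_{t+1}$ takes its smaller value exactly when no $z_t$ gives $f_t$ its smaller value. Hence (2) is true if and only if $\min f_k$ is the smaller of the two possible values.

### 4.2. The ladder

Put $\Lambda=(100N)^{k+1}$, $\mu_s=\Lambda^s$, $G_1=0$ and $G_s=\mu_2+\dots+\mu_s\le2\mu_s$. Put $\sigma_1=1$ and $\sigma_{t+1}=\sigma_t/\mu_{t+1}$. For $1\le t\le s\le k+1$, define

$$a_1(1)=N+1,\qquad a_{t+1}(t+1)=\frac{4a_t(t)}{\mu_t},\qquad a_t(s)=a_t(s-1)+\mu_sa_{t+1}(s)\quad(s>t).\tag{3}$$

These numbers satisfy

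$$a_t(s+1)\ge\Lambda a_t(s),\qquad\text{and}\qquad a_t(t)\ge\Lambda\sigma_t\ \text{ for }t\ge2.\tag{4}$$

Indeed, $a_t(t+1)=(1+4\Lambda)a_t(t)$, and by induction $a_t(s+1)\ge\Lambda a_t(s-1)+\Lambda\mu_sa_{t+1}(s)=\Lambda a_t(s)$. Also, $a_t(t)/\sigma_t=(N+1)(4\Lambda)^{t-1}$.

Let $\theta_1=0$ and $\theta_s=a_1(s)$ for $s\ge2$. Let $\Phi$ be the piecewise linear function with breakpoints $\Phi(\theta_s)=G_s$ that is constant after $\theta_{k+1}$. Its slopes are $\beta_2=\mu_2/\theta_2$, then $\beta_s=1/a_2(s)$ for $3\le s\le k+1$, and finally $\beta_{k+2}=0$. Since $\theta_2\le2\mu_2a_2(2)$, (4) gives $\beta_{s+1}\le\beta_s/4$. In particular, $\Phi$ is concave.

A variable $j\in Z_{s-1}$ receives the threshold $\theta(j)=\theta_s$ and the mass

$$w_j=\frac{\theta_s(\beta_s-\beta_{s+1})-M\,[s=2]}{n}\in\Big[\frac{\mu_s}{2n},\frac{2\mu_s}{n}\Big],\tag{5}$$

where $[s=2]$ is $1$ if $s=2$ and $0$ otherwise. The bounds follow from $\mu_s\le\theta_s\beta_s\le2\mu_s$. A clause $c$ receives the threshold $\theta(c)=\theta_2$.

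With $\Gamma=\Lambda^{4(k+1)^2}$, all the numbers $\mu_s$, $\sigma_t$ and $a_t(s)$ lie in $[\Gamma^{-1/4},\Gamma^{1/4}]$. The remaining parameters are

$$\tau=\Gamma^{-k-3},\quad P=\tau^{-c_0},\quad\varepsilon=P^{-2},\quad B=P^9,\quad\Omega=P^{11},\quad\bar p=\Omega^{k+1},\quad A=\bar p^{\,4}.$$

We write $o(1)$ for a term of absolute value at most $(\Gamma/\tau)^{c_1}/P$, where $c_1$ is an absolute constant that does not depend on $c_0$. Such terms are absorbed into explicit bounds at each level, so they do not accumulate along the chain. We fix the integer $c_0$ so large that all of them are below $\tau^2$ and $\tau P>\Gamma^3$.

### 4.3. The end users

There is one slot for each of the $2N$ literals, and there are three more slots $g$, $u$ and $o$. Let $H'=H\setminus\{o\}$. Define $\bar m_o=0$, $\bar m_u=1$ and $\bar m_h=2$ elsewhere, and put $\pi_h=P/\bar m_h$ for $h\in H'$.

Table 1 lists the users in terms of $\alpha_h=4v_{ih}$.

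| User | Base demand | Coefficients $\alpha$ |
|---|---|---|
| variable $j$ | $w_j$ in slot $j$ | $\varepsilon/(2w_j)$ in $j$ and $\neg j$; $\theta(j)/w_j$ in $g$ |
| clause $c$ | $\nu_c$ in $u$ | $1/\nu_c$ in $u$; $(\theta_2-1)/\nu_c$ in $g$; $\varepsilon/\nu_c$ in the literals of $c$ |
| anchor $h\in H'$ | $\pi_h$ in $o$ and $(P+\varepsilon)/\varepsilon^3$ in $h$ | $\varepsilon^3$ in $o$ and $h$ |
| ballast $h\in H$ | in $h$ only | all equal to $A$ |

*Table 1: The end users. Every coefficient not listed equals $A$. The ballast brings the total base demand to $\Omega B$ in slot $o$ and to $\Omega$ in every other slot.*

Variable and clause users are called *active*. By (5),

$$\Phi(y)=\sum_{i\text{ active}}W_i\min\{1,y/\theta(i)\}\qquad(y\ge0).$$

The anchors will force actor 2 to offer at least about $\Omega\bar m$. Actor 1 then gains from drawing clause users out of $u$, and this supplies the innermost quantifier.

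The *state* of a play is its last discount $\delta=\delta^0$. Put $e_h=\delta_h-P$, and call the state and the play *regular* if $e_h\ge0$ for all $h\in H'$. We use the following functions of the state.

- $\xi$ is the total load of the active users, and $g_i$ is the load of active user $i$ in $g$.
- $\ell_h\ge0$ is $\pi_h$ minus the shift of anchor $h$ into slot $h$, and $\ell=\sum_{h\in H'}\ell_h$.
- $x=d(\delta)-d^*$, where $d^*$ is the base demand of the anchors and ballast with each $\pi_h$ moved from $o$ to $h$.
- The *rung* of a regular state is the least $s\ge1$ with $\xi_g\le G_s+\tau$.
- $\mathbf z$ is a random assignment in which each variable chooses a literal in proportion to its user's loads in the two literal slots. If both loads vanish, the choice is arbitrary.

For an assignment $z$ of $Z_{\ge s}$, let $T(z)$ be its set of true literals. The *model state* $\delta[s,z]$ has $\delta_o=0$ and, on $H'$,

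$$e=2\varepsilon\mathbf 1_{H'}+\mathbf 1_{T(z)}\quad(s=1),\qquad e=2\varepsilon\mathbf 1_{H'}+2\varepsilon\mathbf 1_{T(z)}+\theta_s\mathbf 1_g\quad(2\le s\le k).$$

**Lemma 2.**

(a) *In every state, $x_h=\xi_h-\ell_h+o(1)$ for $h\in H'$, and $x_o=\ell+o(1)$. Each user's shift in a slot with coefficient $A$ is $o(1)$.*

(b) *Let $h\in H'$. If $e_h<0$, then $\ell_h\ge\pi_h-o(1)$. If $\delta_o=0$ and $e_h\ge2\varepsilon$, then $\ell_h=o(1)$. If $\delta_o=0$ and $\delta_h=1$, then $\ell_h\le\pi_h+o(1)$.*

(c) *In a regular state, $g_i\le W_i\min\{1,e_g/\theta(i)\}$ for every active user, so $\xi_g\le\Phi(e_g)$. Clause user $c$ moves at most $\nu_c\max\{e_g/\theta_2,\max_{h\in c}e_h\}+o(1)$ out of $u$.*

(d) *A variable user has no load in one of its literal slots if the discount in the other is larger by more than $\varepsilon$.*

(e) *In $\delta[s,z]$, the following holds up to $o(1)$. Active user $i$ has the load $g_i^s=W_i\min\{1,\theta_s/\theta(i)\}$ in $g$, and each user of $Z_{\ge s}$ has its remaining load in $T(z)$. If $s=1$, then $\xi_u$ is at most the number of clauses violated by $z$.*

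The proof is in Appendix A. Let $y^s(z)$ be the vector equal to $G_s$ in $g$, to $w_j-g_j^s$ in the true literal of each $j\in Z_{\ge s}$, and to zero elsewhere. In $\delta[s,z]$ we have $x\ge y^s(z)-o(1)$, with equality up to $o(1)$ if $s\ge2$.

### 4.4. Costs and defects

For $m\ge0$, put $\|m\|=Bm_o+\sum_{h\in H'}m_h$. If a $t$-play $\omega$ begins with the discount $\Omega^{t-1}m$, we call $m$ its *offer* and $C(\omega)=m\cdot d(\delta^0)/\Omega$ its *cost*. Each slot's load differs from its base value by at most $P^8$, so

$$|C(\omega)-\|m\||\le P^{-3}\|m\|.\tag{6}$$

For a $1$-play we also have $C(\delta)\ge\|\delta\|$. This follows from Lemma 1, since $R_i\ge0=R_i(d_i^0)$ gives $\delta\cdot d_i\ge\delta\cdot d_i^0$.

After division by $\Omega^t$, the problem of actor $t$ reads as follows:

$$\text{given the offer }m,\quad\text{minimize }C(\omega)-m\cdot x(\omega)\text{ over all }t\text{-plays }\omega.\tag{7}$$

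Adding a constant to $C$ does not change (7). We write $C_2=C-\|\bar m\|$ on $2$-plays, and $C_t=C$ on $t$-plays for $t\ge3$.

For an assignment $z$ of $Z_{\ge s}$ with $s\ge2$, let $\chi_z=\mathbf 1_{H'}+\mathbf 1_{T(z)}$, so that $\|\chi_z\|\le3N+2$. Let $I_s$ consist of the clause users and the users of $Z_{\ge s}$. The *defect* of a state is

$$D_z=\ell+\sum_{h\in T(z)}\ell_h+\sum_{i\in I_s}\big(W_i-\text{load of }i\text{ in its own literals in }T(z)\big).$$

All terms are nonnegative. Lemma 2(a) and (5) give

$$\chi_z\cdot x=\text{const}-D_z+o(1),\tag{8}$$

$$x_h\ge y^s_h(z)-D_z-o(1)\quad(h\ne g),\qquad\Pr[\mathbf z\ne z\text{ on }Z_{\ge s}]\le\frac{2nD_z}{\mu_{s+1}}.\tag{9}$$

By Lemma 2(b), an irregular state has $D_z\ge\ell\ge P/3$.

## 5. Propagation along the chain

Define the nominal costs $F_t^t(z)=a_t(t)+\sigma_tf_t(z)$, and $F_t^s(z)=a_t(s)$ for $s>t$. Put

$$\eta_t=(100N)^t/\Lambda,\qquad\tau_t=\Gamma^t\tau,\qquad\kappa_t^t=\eta_t\sigma_t,\qquad\kappa_t^s=\tau_t\quad(s>t).$$

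For $2\le t\le k$, we have $n/\Lambda\le\eta_t\le1/(100N)$ and $\Gamma\tau_t\le\eta_t\sigma_t$.

**Proposition 3.** *The following statements hold for $2\le t\le k$.*

$(L_t)$ *Every regular $t$-play has $C_t\ge-\tau$. If its rung is $s>t$, then $C_t\ge a_t(s)-\tau_t$. If its rung is $t$ and $\xi_g\ge G_t-\mu_t/2$, then $C_t\ge\mathbb EF_t^t(\mathbf z)-\eta_t\sigma_t$.*

$(U_t)$ *For $t\le s\le k$ and every assignment $z$ of $Z_{\ge s}$, some $t$-play satisfies*

$$C_t+2a_{t+1}(s+1)\,(G_s-x_g)_+\le F_t^s(z)+\kappa_t^s,\qquad D_z\le3t\mu_s.$$

We first analyze the problem of actor 1. Put

$$Q=\sum_{h\in H'}e_h+\xi_u,\qquad\hat C=C(\delta)-\bar m\cdot x+2G_{k+1}-|H'|P.$$

The total active mass is $G_{k+1}$, so $\bar m\cdot x=2G_{k+1}-\xi_u-\sum_h\bar m_h\ell_h+o(1)$. Lemma 2(b) gives $\delta_h+\bar m_h\ell_h\ge P-o(1)$ for every $h\in H'$. Consequently,

$$\begin{aligned}\hat C&\ge-o(1)&&\text{in every state,}\\ \hat C&\ge Q+\ell-o(1)&&\text{in regular states,}\\ \hat C&=Q+o(1)&&\text{in model states.}\end{aligned}\tag{10}$$

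In $\delta[s,z]$ we have $Q=\theta_s+o(1)$ for $s\ge2$. For $s=1$, $Q$ is at most $N+o(1)$ plus the number of violated clauses. Given the offer $\bar m+m'$, actor 1 minimizes $\hat C-m'\cdot x$.

**Lemma 3.** *In a regular state, let $\lambda=\min\{1,e_g/\theta_2\}$. There is $b\in[0,1-\lambda]$ such that*

$$Q\ge N+1+\lambda\mu_2a_2(2)-b-o(1).$$

*If $b>\varepsilon$, then $\varphi$ has a satisfying assignment $z^*$ such that no variable user has load in its $z^*$-false literal, and $\mathbf z=z^*$ on $Z_{\ge2}$.*

*Proof of Lemma 3.* Let $S_\zeta$ be the set of literals with $e_h>\zeta$. By Lemma 2(c),

$$Q\ge\lambda\theta_2+\int_\lambda^1\Big(|S_\zeta|+\sum_{c:\,c\cap S_\zeta=\emptyset}\nu_c\Big)d\zeta-o(1).$$

Because of the clauses $\{j,\neg j\}$, the integrand equals $N$ if $S_\zeta$ is the set of true literals of a satisfying assignment, and is at least $N+1$ otherwise. Let $b$ be the measure of the set of $\zeta\in[\lambda,1]$ of the first kind. The inequality follows, as $\theta_2=N+1+\mu_2a_2(2)$.

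The sets $S_\zeta$ are nested, so all these $\zeta$ give the same assignment $z^*$. Each true literal has a discount at least $b$ above its negation, so Lemma 2(d) applies if $b>\varepsilon$. In that case $e_g<\theta_2$, and by Lemma 2(c) every user of $Z_{\ge2}$ has positive load in its literal slots. □

### 5.1. Proof of Proposition 3 for $t=2$

**Claim 1:** $(L_2)$ holds.

*Proof.* Consider a regular $2$-play with offer $m=\bar m+m'$ and state $\delta$. We may assume $\|m\|\le\Gamma$, as the bounds are otherwise immediate. Then $m_ox_o=o(1)$ in every state.

Fix $h\in H'$. Compare $\delta$ with the state that has discount $0$ in $o$, $1$ in $h$ and $P+2\varepsilon$ elsewhere. This alternative saves at least $P-2$ in cost. By Lemma 2(b), it loses at most $\pi_h+\Gamma$ of load in $h$ and at most $\Gamma$ in each other slot of $H'$. By (7), $m_h\pi_h\ge P-3-\Gamma^2$, so $m'_h\ge-o(1)$. Hence $C_2\ge-\tau$.

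Now let $\delta'$ be a random model state with $\xi_h-\mathbb Ex_h(\delta')\le q+o(1)$ for all $h\in H'$, where $\tau\le q\le\Gamma$. The optimality of $\delta$ and (10) give

$$Q(\delta)+\ell-\mathbb EQ(\delta')\le m'\cdot\big(x-\mathbb Ex(\delta')\big)+o(1)\le q\sum_{h\in H'}m'_h+\ell+o(1).$$

Therefore

$$C_2\ge\big(Q(\delta)-\mathbb EQ(\delta')\big)/q-o(1).\tag{11}$$

Suppose the rung is $s\ge3$. Take $\delta'=\delta[s-1,\mathbf z]$ and $q=\Phi(e_g)-G_{s-1}>\tau$. The condition holds in $g$ by Lemma 2(c). In any other slot, the definition of $\mathbf z$ shows that user $i$ contributes at most $(g_i^{s-1}-g_i)_++o(1)$ to the difference. Since $e_g>\theta_{s-1}$, Lemma 2(c) bounds the sum of these positive parts by $\Phi(e_g)-\xi_g\le q$. By concavity, $Q(\delta)-\theta_{s-1}\ge e_g-\theta_{s-1}\ge a_2(s)q$. Thus (11) gives $C_2\ge a_2(s)-o(1)$.

Suppose the rung is $2$ and $\xi_g\ge\mu_2/2$. Take $q=\lambda\mu_2+\tau\ge\xi_g$. Extend $\mathbf z$ from $Z_{\ge2}$ to $Z_1$ with as few violated clauses as possible, and let $\delta'$ be the corresponding model state with $s=1$. Then $\mathbb EQ(\delta')\le N+1-\mathbb Ef_2(\mathbf z)+o(1)$.

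In a slot other than $g$, only the clause users and one user of $Z_1$ can contribute more than $o(1)$ to the difference. Their total mass is at most $M+2\mu_2/n\le\mu_2/2\le q$. Lemma 3 gives $b\le(1-\lambda)\mathbb Ef_2(\mathbf z)+\varepsilon$, and so

$$Q(\delta)-\mathbb EQ(\delta')\ge\lambda\mu_2\,\mathbb EF_2^2(\mathbf z)-o(1).$$

The last bound of $(L_2)$ now follows from (11). □

**Claim 2:** $(U_2)$ holds.

*Proof.* Let $\rho=4n/\mu_3$ if $s=2$, and $\rho=\tau$ otherwise. Put $p=F_2^s(z)+2\rho$ and make the offer $\bar m+p\mathbf 1_g+\rho\chi_z$. By (8), actor 1 minimizes, up to $o(1)$,

$$J=\hat C-\theta_s+p(G_s-x_g)+\rho D_z.$$

The state $\delta[s,z]$ gives $J=\rho D^*+o(1)$, where $D^*=\sum_{i\in I_s}g_i^s\le G_s$. An optimal state is regular, since otherwise $\rho D_z\ge\tau P/3$.

For an optimal state, put $S=\max\{\Phi(e_g),G_s\}-\xi_g\ge0$. We show that

$$Q-\theta_s+p(G_s-\xi_g)\ge2\rho S-o(1).\tag{12}$$

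If $e_g\ge\theta_s$, concavity gives $Q-\theta_s\ge a_2(s+1)(\Phi(e_g)-G_s)$. Then (12) follows from $2\rho\le p\le a_2(s+1)$.

If $e_g<\theta_s$, it suffices to prove

$$\theta_s-Q\le F_2^s(z)\big(G_s-\Phi(e_g)\big)+o(1).$$

For $s\ge3$ this is concavity again. For $s=2$ we have $G_2-\Phi(e_g)=(1-\lambda)\mu_2$, and the inequality follows from Lemma 3 unless $b>\varepsilon$ and $f_2(z)=0$. In that exceptional case, (12) fails by at most $1$. But $z^*$ then differs from $z$ on $Z_{\ge2}$, so $\rho D_z\ge\rho\mu_3/(2n)=2$. This gives $J\ge1-o(1)$, whereas $\rho D^*\le4n/\Lambda$, a contradiction. So (12) holds.

By (10), (12) and optimality,

$$2\rho S+\ell+\rho D_z\le\rho D^*+o(1).$$

In particular, $D_z\le6\mu_s$. Lemma 2(c) also gives $D_z\ge\sum_{i\in I_s}g_i\ge D^*-S$. Hence $S$ and $\ell$ are $o(1)$, and so is $(G_s-x_g)_+$. Finally, (6) gives $C_2\le F_2^s(z)+4N\rho$, and $4N\rho\le\kappa_2^s/2$. □

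### 5.2. Proof of Proposition 3: the induction step

We record a consequence of $(L_t)$. If $3a_t(t)/\mu_t\le p\le\Gamma$, every regular $t$-play of rung at most $t$ satisfies

$$C_t+p(G_t-\xi_g)\ge\mathbb EF_t^t(\mathbf z)-\eta_t\sigma_t-\tau_t.\tag{13}$$

For $\xi_g\ge G_t-\mu_t/2$, this follows from the last part of $(L_t)$. Otherwise the left side is at least $\frac32a_t(t)-\tau$, and (4) applies.

Assume now $(L_t)$ and $(U_t)$, with $2\le t<k$.

**Claim 3:** $(L_{t+1})$ holds.

*Proof.* Clearly $C_{t+1}\ge0$. Consider a regular $(t+1)$-play of rung $s\ge t+1$, with offer $m$ and continuation $\omega$. Again we may assume $\|m\|\le\Gamma$.

Extend $\mathbf z$ from $Z_{\ge s}$ to $Z_{s-1}$ so as to minimize $F_t^{s-1}$. Let $\omega'$ be the play that $(U_t)$ provides for $s-1$ and this random assignment. Put

$$F=\mathbb EF_{t+1}^s(\mathbf z)\in[0,2a_{t+1}(s)],\qquad\gamma=\mathbb E\big(G_{s-1}-x_g(\omega')\big)_+.$$

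By (3) and the definition of $f_{t+1}$, we have $a_t(s)-\min_{z_{s-1}}F_t^{s-1}=\mu_sF_{t+1}^s$. Thus (7), $(L_t)$ and $(U_t)$ give

$$m\cdot\big(x(\omega)-\mathbb Ex(\omega')\big)\ge C_t(\omega)-\mathbb EC_t(\omega')\ge(\mu_s+\gamma)F-\tau_t-\kappa_t^{s-1}.$$

We bound the coordinates of $x(\omega)-\mathbb Ex(\omega')$. In $g$ the difference is at most $\mu_s+\gamma+2\tau$, and in $o$ it is at most $B$.

For any other slot $h$, consider $\xi_h-\mathbb Ey_h^{s-1}$. The clause users contribute at most $M$. If $h$ is a literal, its variable user $j$ contributes at most $g_j^{s-1}\le G_{s-1}$ when $j\in Z_{\ge s}$, and at most $w_j\le\mu_s/4$ otherwise. By (9), the difference in slot $h$ is therefore at most $M+\mu_s/4+3t\mu_{s-1}+o(1)\le\mu_s$.

The left side above is thus at most $\|m\|(\mu_s+\gamma+2\tau)$. With (6), we obtain

$$C_{t+1}\ge F-4\kappa_t^{s-1}/\mu_s\ge F-\kappa_{t+1}^s.\qquad\square$$

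**Claim 4:** $(U_{t+1})$ holds.

*Proof.* Let $t+1\le s\le k$, and let $z$ assign $Z_{\ge s}$. Put

$$\kappa=2\kappa_t^{s-1}\ge2\tau_t,\qquad\rho=\kappa/\mu_s,\qquad p=F_{t+1}^s(z)+(3t+3)\rho.$$

By (4), $\frac34a_{t+1}(s)\le p\le2a_{t+1}(s)$, so (13) applies. Make the offer $p\mathbf 1_g+\rho\chi_z$. Actor $t$ minimizes, up to $o(1)$,

$$J=C_t-a_t(s)+p(G_s-x_g)+\rho D_z.$$

The play given by $(U_t)$ for $(s,z)$ has $J\le\tau_t+3t\kappa$. Every optimal response therefore has $J\le(3t+1)\kappa$, and it is regular as before.

Let $s'$ be its rung. We show that $s'\ne s$ would imply $J\ge(3t+2)\kappa$. Throughout, we use $x_g\le\xi_g+o(1)$.

- *Case $s'>s$.* By (3), $a_t(s')-a_t(s)\ge a_{t+1}(s+1)(G_{s'}-G_s)$. Also $a_{t+1}(s+1)-p\ge p\ge(3t+3)\rho$. So $(L_t)$ gives $J\ge(3t+3)\rho\mu_s-2\tau_t$.

- *Case $t<s'<s$.* Here $p=a_{t+1}(s)+(3t+3)\rho$ and $a_t(s)-a_t(s')\le a_{t+1}(s)(G_s-G_{s'})$. The same bound follows.

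- *Case $s'\le t$ and $s>t+1$.* By (13) and (3),
$$J\ge(3t+3)\rho\mu_s+\big(a_{t+1}(s)-a_{t+1}(t+1)\big)\mu_{t+1}-2\sigma_t.$$
The middle term is at least $\Lambda\sigma_t$ by (4).

- *Case $s'\le t$ and $s=t+1$.* By (9), $\mathbb Ef_t(\mathbf z)\ge-f_{t+1}(z)-2nD_z/\mu_{t+2}$. Since $\rho\ge2n\sigma_t/\mu_{t+2}$, the term $\rho D_z$ covers the last loss. So (13) gives
$$J\ge\mu_s\big(p-F_{t+1}^{t+1}(z)\big)-\kappa=(3t+2)\kappa.$$

Hence $s'=s$, and $(L_t)$ yields

$$p(G_s-x_g)_++\rho D_z\le(3t+2)\kappa.$$

In particular, $D_z\le3(t+1)\mu_s$. By (6), the resulting $(t+1)$-play satisfies

$$C_{t+1}+2a_{t+2}(s+1)(G_s-x_g)_+\le F_{t+1}^s(z)+7N\rho+6N\kappa\,\frac{a_{t+2}(s+1)}{p}.$$

If $s>t+1$, the last two terms total at most $\Gamma\tau_t=\tau_{t+1}$. If $s=t+1$, then (3) gives $a_{t+2}(s+1)/p\le16/(3\mu_s)$. The two terms then total at most $39N\rho=78N\eta_t\sigma_{t+1}\le\eta_{t+1}\sigma_{t+1}$. □

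Claims 1 to 4 prove Proposition 3.

### 5.3. Proof of Theorem 1

Membership is Proposition 1. For hardness, it remains to choose the production costs.

Let $k\ge2$. Take $\delta^k=\Omega^k(p\mathbf 1_g+\tau\mathbf 1_{H'})$ with $p=3a_k(k)/\mu_k$. The supplier's profit is $\Omega^k(K-J+o(1))$, where

$$J=C_k+p(G_k-x_g)+\tau\ell$$

and $K=\delta^k\cdot d^*/\Omega^k+pG_k+\tau G_{k+1}-[k=2]\,\|\bar m\|$ is computable from the data. Put $V=a_k(k)+\sigma_k\min f_k$.

By $(U_k)$, some play has $J\le V+\sigma_k/10$. Conversely, every play has $J\ge V-\sigma_k/10$:

- for a regular play of rung at most $k$, this follows from (13);
- for a regular play of rung $k+1$, $(L_k)$ gives $J\ge(1+\Lambda)a_k(k)-2\tau_k\ge V$;
- for an irregular play, the term $\tau\ell\ge\tau P/3$ dominates.

So $\Pi^*/\Omega^k$ lies within $\sigma_k/5$ of $K-V$. The two possible values of $V$ differ by $\sigma_k$, and the smaller one occurs exactly when (2) is true. A threshold midway between the two corresponding profits therefore decides (2).

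Let $k=1$, and take $\delta^1=\Omega(\bar m+\tau\mathbf 1_{H'})$. The supplier minimizes $\hat C+\tau\ell$ up to $o(1)$. By (10) and Lemma 3, the minimum is at most $N+o(1)$ if $\varphi$ is satisfiable, and at least $N+1-o(1)$ otherwise.

All discounts exhibited in the proof lie in $[0,\bar p]^H$. Their coordinates are drawn from a list of $O(k^2)$ explicit rational numbers. For grid prices, take as tick the reciprocal of a common denominator of this list, and the proof is unchanged.

The instance has $O(N)$ slots and users, and all its numbers have bit length polynomial in $k$ and $\log N$. The reduction is thus polynomial even when $k$ varies. For fixed $k$, all numerators and denominators are $N^{O(1)}$. □

**Remark.** The hardness proof uses only two properties of plays: every continuation is optimal in (7), and every offer has a continuation. With grid prices, the hardness results therefore hold under any rule for breaking ties, including the pessimistic one.

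## 6. Conclusion

In the DSM market studied here, the aggregator absorbs its end users at no computational cost, as Aussel et al. (2020) showed. Each reseller placed above it raises the complexity by one level of the polynomial hierarchy: exactly so for grid prices, and as a lower bound for real prices. A single reseller already excludes a polynomial-time reformulation as a mixed-integer linear program or a linear-complementarity MPCC, unless the hierarchy collapses. This happens without integer decisions by consumers, network constraints or nonlinear production costs.

Two questions remain open. For real prices and $k\ge2$, we prove no matching upper bound, and algebraic numbers may make the problem harder still. Moreover, the profit gap in our instances is a small fraction of the total profit, so the theorem does not exclude constant-factor approximation.

## References

Aussel, D., Brotcorne, L., Lepaul, S., & von Niederhäusern, L. (2020). A trilevel model for best response in energy demand-side management. *European Journal of Operational Research*, 281, 299–315.

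Aussel, D., Salas, D., & Schmidt, M. (2026). Are single-leader-multi-follower problems particular cases of bilevel optimization? arXiv:2610.23458.

Böhnlein, T., Schaudt, O., & Schauer, J. (2023). Stackelberg packing games. *Theoretical Computer Science*, 943, 16–35.

Gkatzikis, L., Koutsopoulos, I., & Salonidis, T. (2013). The role of aggregators in smart grid demand response markets. *IEEE Journal on Selected Areas in Communications*, 31, 1247–1257.

Grossman, S. J., & Hart, O. D. (1983). An analysis of the principal-agent problem. *Econometrica*, 51, 7–45.

Grüne, C., Henke, D., Rotenberg, E., & Wulf, L. (2025). The complexity of Stackelberg pricing games. arXiv:2511.05700.

Hinnosaar, T. (2019). Price setting on a network. arXiv:1904.06757.

Jacquet, Q., van Ackooij, W., Alasseur, C., & Gaubert, S. (2024). Quadratic regularization of bilevel pricing problems and application to electricity retail markets. *European Journal of Operational Research*. arXiv:2110.02765.

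Jeroslow, R. G. (1985). The polynomial hierarchy and a simple model for competitive analysis. *Mathematical Programming*, 32, 146–164.

Jiang, T., Lin, Y.-S., & Nguyen, T. (2020). Market equilibrium in multi-tier supply chain networks. arXiv:2009.13021.

Labbé, M., Marcotte, P., & Savard, G. (1998). A bilevel model of taxation and its application to optimal highway pricing. *Management Science*, 44, 1608–1622.

Renegar, J. (1992). On the computational complexity and geometry of the first-order theory of the reals, Part I. *Journal of Symbolic Computation*, 13, 255–299.

Spengler, J. J. (1950). Vertical integration and antitrust policy. *Journal of Political Economy*, 58, 347–352.

Stockmeyer, L. J. (1976). The polynomial-time hierarchy. *Theoretical Computer Science*, 3, 1–22.

Sugishita, N., & Carvalho, M. (2026). Decision problems in multilevel linear programming. arXiv:2605.04929.

Vavasis, S. A. (1990). Quadratic programming is in NP. *Information Processing Letters*, 36, 73–77.

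Wrathall, C. (1976). Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science*, 3, 23–33.

## Appendix A. KKT conditions and proof of Lemma 2

If a user's base demand lies in a single slot, the maximum in (1) is attained in that slot, and $R_i(d)=\frac12\sum_h\alpha_h\hat d_h^{\,2}$. The optimality conditions of Lemma 1 become

$$d_h>0\ \Longrightarrow\ \delta_h-\alpha_h\hat d_h\ge\delta_{h'}-\alpha_{h'}\hat d_{h'}\quad\text{for all }h'.\tag{A.1}$$

This covers all users except the anchors.

*Parts (a) and (b).* By (A.1), such a user moves at most $\bar p/A$ into any slot with coefficient $A$.

For anchor $h$, we have $\hat d_o\le-\hat d_h$, so $\hat\lambda\ge\varepsilon^3|\hat d_h|/2$. Hence

$$R_i(d)\ge(P+\varepsilon)(\hat d_h)_++\frac A2\sum_{h'\ne o,h}\hat d_{h'}^{\,2}.$$

The optimal gain $\delta\cdot\hat d-R_i(d)$ is nonnegative. So $A\hat d_{h'}^{\,2}\le2\bar pP^8$ for $h'\ne o,h$, which proves (a).

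Put $\psi=\delta_h-\delta_o$. Comparing the optimum with no shift, and with the shift of $\pi_h$ from $o$ to $h$, gives

$$\psi\hat d_h-(P+\varepsilon)(\hat d_h)_++\frac{|H|\bar p^2}{2A}\ge\max\big\{0,\ (\psi-P-\varepsilon)\pi_h-\varepsilon^3\pi_h^2\big\}.$$

If $\psi<P$, this forces $\hat d_h\le o(1)$. If $\psi\ge P+2\varepsilon$, it forces $\pi_h-\hat d_h\le\varepsilon^2P^2+o(1)=o(1)$. If $\psi=1$, it forces $\hat d_h\ge-o(1)$. This proves (b).

*Part (c).* For a variable user with $g_j>0$, compare $g$ with its base slot in (A.1). This gives $\theta(j)g_j/w_j\le\delta_g-\delta_j\le e_g$.

For a clause user, let $q$ be the load moved out of $u$. If $g_c>0$, comparing $g$ with $u$ gives $(\theta_2-1)g_c+q\le\nu_ce_g$. As $q\ge g_c$, we get $g_c\le\nu_ce_g/\theta_2$. If a literal $h\in c$ carries load, the same comparison gives $q\le\nu_ce_h$. Otherwise $q=g_c+o(1)$.

*Part (d).* In both literal slots, $|\alpha_h\hat d_h|\le\varepsilon/2$. Apply (A.1).

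*Part (e).* Part (c) gives $g_i\le g_i^s+o(1)$. If a variable user has load in one of its literal slots and $s\ge2$, then (A.1) gives $\theta(j)g_j/w_j\ge\theta_s-3\varepsilon$. If it has no such load, then $g_j=w_j-o(1)$. Since $g_j^1=0$, we obtain $g_j=g_j^s+o(1)$ in all cases. By (d), the users of $Z_{\ge s}$ have no load in their false literals.

Consider a clause user and $s\ge2$. If load remained in $u$, then (A.1) would give $\theta_s\le(q+(\theta_2-1)g_c)/\nu_c<\theta_2$, which is impossible. So $q=\nu_c$. Its literal slots then carry no load, because their discounts exceed $\delta_u$ by less than $1$. Thus $g_c=\nu_c-o(1)$.

Finally, let $s=1$ and let $c$ contain a true literal. If load remains in $u$, then (A.1) gives $q/\nu_c\ge1-\varepsilon$. Only violated clauses can therefore leave more than $o(1)$ in $u$, and each of them has weight $1$. □
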